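# Can Circulation Be Tuned to Reach the Goal? Planar Convergence and Higher-Dimensional Traps for a Ball Robot with High-Order Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circulation inequality prevents a safety filter based on a high-order control barrier function (HOCBF) from stopping on the boundary of the safe set. We ask whether it can also be tuned to deliver the robot to its goal. We consider a ball robot with double integrator dynamics and unconstrained input, a proportional-derivative (PD) nominal controller with scalar gains, and one smooth, positively curved convex obstacle. In the plane, the answer is yes for every such obstacle, provided the nominal controller is at least critically damped and the barrier gains satisfy one explicit inequality. With a weak and localized circulation term, every trajectory starting in the HOCBF safe set converges, and almost every one converges to the goal. In dimension three or higher, the answer is no under any prescribed bounds on the tuning. We construct one convex obstacle that traps an open set of states for all constant circulation matrices and all tuning functions within the bounds. Equilibrium analysis does not detect this difference. In every even dimension, a regular tuning with a nonsingular matrix leaves exactly one spurious equilibrium, and that equilibrium is unstable.

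## I. Introduction

### A. Motivation

Control barrier functions (CBFs) [1] and HOCBFs [2] express safety as a linear constraint in a quadratic program (QP). The filtered system may have stable spurious equilibria, even behind a single convex obstacle [3]. Wei, Khorrambakht, Krishnamurthy, Gonçalves, and Khorrami [4] address this problem for torque-controlled robots with the Circulating HOCBF-QP (CHOCBF-QP). It has a second constraint, which demands tangential acceleration when the robot is slow and close to the obstacle. A skew-symmetric matrix $\Phi$ sets the tangential direction, and a scalar function $d$ sets the demand.

It is shown in [4] that the CHOCBF-QP has no equilibria on the boundary of the safe set. The equilibria that may remain are characterized there, and it is suggested that they can be avoided by adjusting $d$. Their stability and the global behavior of the closed loop are not analyzed. However, a robot that never stops at the obstacle may still move along it forever. This leads to the question of this work:

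*Given a convex obstacle, can $\Phi$ and $d$ be chosen so that almost every safe trajectory converges to the goal?*

We study this question in the setting of [4, Example 1], with the ellipse replaced by a general smooth, positively curved convex body in $\mathbb R^n$.

### B. Contributions

All results concern the ball robot, PD controller, and single obstacle specified in Section IV.

- For even $n$, nonsingular $\Phi$, and regular $d$ (Definition 1), we show that there is exactly one spurious equilibrium and that it attracts a set of measure zero (Theorem 1).
- For $n=2$, under the gain conditions $k_d^2\ge4k_p$ and $\gamma_1\gamma_2>2k_p$, we prove almost global convergence to the goal (Theorem 2). The function $d$ is a suitably tuned member of the exponential family used in the experiments of [4].
- For $n\ge3$, arbitrary positive gains, and any bound $M$, we construct one obstacle on which every $M$-admissible pair $(\Phi,d)$ (Definition 2) fails on an open set of states (Theorem 3). The obstacle depends on $M$ and on the gains.

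Section II discusses related work, and Sections III and IV introduce the notations and the closed loop. Sections V, VI, and VII prove the three theorems. Section VIII concludes.

## II. Related Work

### A. Dynamics of Safety Filters

Stable spurious equilibria of CBF-QPs were identified in [3]. Mestres et al. [5] study first-order filters without circulation. For a planar state and a large barrier gain, they exclude limit cycles and apply the Poincaré–Bendixson theorem, although stable spurious equilibria may remain. Our planar robot has a four-dimensional state, so that argument is unavailable.

In [5, Example 4.6], a rotating drift produces a limit cycle on a spherical obstacle in $\mathbb R^3$. Our trap also confines the robot near a circle on the obstacle. Our nominal controller does not rotate, and one obstacle serves for a whole class of filters.

### B. Circulation and Tangential Constraints

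Circulation inequalities were introduced for single integrators in [6] and extended to HOCBFs in [4]. Gyroscopic forces [7] are an earlier form of the idea. Han et al. [8] use an auxiliary constraint to bound the time spent continuously in a boundary layer. Xue and Figueroa [9] discuss persistent motion near obstacles under the name *dysfunctional circulation*. They obtain convergence, by a hybrid Lyapunov argument, for a different QP whose tangential direction is selected online. We are not aware of an earlier global convergence theorem for the CHOCBF-QP, or of an obstruction that is uniform over its tunings.

### C. Navigation and Geometry

Navigation functions give almost global convergence by replacing the nominal controller with one adapted to the obstacles [10]. That theory also explains why some spurious equilibrium must remain under smooth feedback. To count the equilibria of the CHOCBF-QP, we use the fact behind Tabachnikov's definition of outer billiards in higher dimensions [11], [12].

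## III. Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $z_+=\max(z,0)$. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$, and $J$ is the counterclockwise rotation of $\mathbb R^2$ by $\pi/2$. The positive constants $c$ and $C$ may change from line to line. Their dependence on parameters is specified in each section.

## IV. Preliminaries

An *obstacle* is a compact convex set $B\subset\mathbb R^n$ with nonempty interior and a $\mathcal C^\infty$ boundary whose principal curvatures are positive. The robot is a unit ball centered at $q$, with dynamics and nominal control

$$\dot q=v,\qquad \dot v=u,\qquad u_n=-k_pq-k_dv,\qquad k_p,k_d>0 .$$

The goal is the state $(q,v)=(0,0)$.

Let $\rho(q)=\operatorname{dist}(q,B)$, $N=\nabla\rho$, and $H=\nabla^2\rho$. Outside $B$ these are smooth, and $H$ is positive semidefinite with kernel $\mathbb RN$. The minimal scaling factor of [4] equals $\rho^2$, so the HOCBF is

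$$h=\rho^2-\rho_0^2,\qquad \rho_0>1 .$$

We assume $h(0)>0$. Let $\gamma_1,\gamma_2>0$, let $\Phi$ be a constant skew-symmetric matrix, and let $d$ be locally Lipschitz with $d(0,0)>0$. The CHOCBF-QP is

$$\begin{aligned}\min_{u\in\mathbb R^n}\quad&|u-u_n|^2\\ \text{s.t.}\quad&\ddot h+(\gamma_1+\gamma_2)\dot h+\gamma_1\gamma_2h\ge0,\\ &(\Phi\nabla h)\cdot u\ge d(h,|v|).\end{aligned}\tag{1}$$

Where $\Phi N\ne0$, put $T=\Phi N/|\Phi N|$ and $\hat d=d/|\Phi\nabla h|$. Since $N\perp T$, the solution of (1) is

$$u=u_n+\mu N+\nu T,\qquad \mu=(\beta-v\cdot Hv-N\cdot u_n)_+,\qquad \nu=(\hat d-T\cdot u_n)_+,\tag{2}$$

where

$$\beta=-\Big(\gamma_1+\gamma_2+\frac{\dot\rho}{\rho}\Big)\dot\rho-\frac{\gamma_1\gamma_2h}{2\rho}.$$

This feedback is locally Lipschitz. By the first constraint, solutions cannot leave the safe set

$$\mathcal C=\{(q,v): h\ge0,\ \dot h+\gamma_1h\ge0\}.$$

On $\mathcal C$ we have $\dot\rho/\rho\ge-\gamma_1/2$. All initial states are taken in $\mathcal C$.

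Write $\mathcal L\xi=\ddot\xi+k_d\dot\xi+k_p\xi$, so that the closed loop reads $\mathcal Lq=\mu N+\nu T$. If $k_d^2\ge4k_p$, then $\mathcal L=(\frac{d}{dt}+\lambda_1)(\frac{d}{dt}+\lambda_2)$ with $\lambda_1,\lambda_2>0$.

**Lemma 1.** *Suppose $k_d^2\ge4k_p$. Let $\xi$ be a scalar $\mathcal C^2$ function and $\zeta=\dot\xi+\lambda_1\xi$.*

*(a) If $\mathcal L\xi\ge0$ on $[t_0,t_1]$ and $\zeta(t_0)\ge0$, then $\zeta\ge0$ and $e^{\lambda_1t}\xi$ is nondecreasing on $[t_0,t_1]$.*

*(b) If $\xi,\dot\xi,\ddot\xi$ are bounded on $\mathbb R$, then $\xi(t)=\int_0^\infty G(\tau)\mathcal L\xi(t-\tau)\,d\tau$. The impulse response $G$ is continuous, is positive for $\tau>0$, and has integral $1/k_p$.*

*Proof.* Integrate $\dot\zeta+\lambda_2\zeta=\mathcal L\xi$ and then $\dot\xi+\lambda_1\xi=\zeta$. The function $G$ is the convolution of $e^{-\lambda_1\tau}$ and $e^{-\lambda_2\tau}$ on $[0,\infty)$. ∎

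## V. Equilibria in Even Dimensions

In this section, $n$ is even and $\Phi$ is nonsingular.

**Definition 1 (Regular tuning).** The function $d$ is *regular* if there is $h_e\in(0,h(0))$ such that:

1. $d(h,0)$ has the sign of $h_e-h$ for all $h\ge0$;
2. $(h,v)\mapsto d(h,|v|)$ is $\mathcal C^2$ near $(h_e,0)$, and $\partial_hd(h_e,0)<0$.

The following lemma is known from outer billiards [11]. We include its short proof.

**Lemma 2.** *If $0<h_e<h(0)$, there is exactly one point $q_e$ with $h(q_e)=h_e$ that is a positive multiple of $\Phi N(q_e)$.*

*Proof.* The hypersurface $\Sigma=\{h=h_e\}$ is strictly convex. Hence $(q,\tau)\mapsto q-\tau\Phi N(q)$ is a proper continuous map from $\Sigma\times(0,\infty)$ to the exterior of $\Sigma$. If two points with $q_1\ne q_2$ had the same image, then

$$0>N_1\cdot(q_2-q_1)=\tau_2N_1\cdot\Phi N_2,\qquad 0>N_2\cdot(q_1-q_2)=\tau_1N_2\cdot\Phi N_1,$$

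contrary to skew-symmetry. So the map is injective. Its image is closed by properness and open by invariance of domain. The image is therefore the whole exterior, which contains $0$. ∎

**Theorem 1.** *Let $n$ be even, $\Phi$ nonsingular, and $d$ regular. The equilibria in $\mathcal C$ are the goal and $x_e=(q_e,0)$. The goal is asymptotically stable. The linearization at $x_e$ has a positive eigenvalue, and the states that converge to $x_e$ form a set of Lebesgue measure zero.*

*Proof.* At an equilibrium, $u=0$ satisfies the circulation inequality, so $h\ge h_e>0$. The first constraint of (1) is then strict. Thus $\mu=0$ and $k_pq=\nu T$. If $\nu=0$, then $q=0$. If $\nu>0$, then $d=0$, and $q=q_e$ by Lemma 2. Conversely, both states are equilibria by (2). Near the goal, $u=u_n$, which gives asymptotic stability.

Near $x_e$ we have $\mu=0$ and $\nu>0$, so $u=Pu_n+\hat d\,T$ with $P=I-TT^\top$. The derivative of $d$ in $v$ vanishes at $v=0$ by evenness. Using $u_n=-\nu T$ at $x_e$, we obtain the linearization $\ddot z+k_dP\dot z+Kz=0$, where

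$$K=PQ+\varepsilon TN^\top,\qquad Q=k_pI-\tilde\nu\,\Phi H,$$

$\tilde\nu=\nu/|\Phi N|>0$, and $\varepsilon=-\partial_hd/|\Phi N|>0$.

The matrix $\Phi H$ has the same eigenvalues as the skew-symmetric matrix $H^{1/2}\Phi H^{1/2}$. Hence $\det Q>0$. Since $K=Q+T(\varepsilon N-Q^\top T)^\top$, the matrix determinant lemma gives

$$\det K=\varepsilon\,(\det Q)\,N\cdot Q^{-1}T .$$

Let $y=Q^{-1}\Phi N$. Then $k_py=\Phi(N+\tilde\nu Hy)$, and skew-symmetry yields $N\cdot y=-\tilde\nu\,y\cdot Hy$. If $Hy=0$, the nonzero vector $y=\Phi N/k_p$ would be both parallel and orthogonal to $N$. Therefore $N\cdot y<0$ and $\det K<0$. The polynomial $\det(\lambda^2I+\lambda k_dP+K)$ thus has a positive root.

By the center-stable manifold theorem [13], solutions that remain near $x_e$ lie on a $\mathcal C^1$ manifold of positive codimension. Every solution converging to $x_e$ lies on this manifold at some integer time. The backward flow is locally Lipschitz where it is defined, so it preserves null sets. ∎

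**Remark 1.** The existence of $x_e$ uses only $d(h_e,0)=0$. Any continuous $d$ with $d(0,0)>0>d(h(0),0)$ therefore produces a spurious equilibrium. In the present setting, adjusting $d$ within this class moves the equilibrium of [4, Proposition 3(ii)] but cannot remove it.

## VI. Almost Global Convergence in the Plane

Throughout this section we make the following assumption. The case $\Phi=-J$ follows by reflection.

**Assumption 1.** We have $n=2$, $\Phi=J$, $k_d^2\ge4k_p$, and $\gamma_1\gamma_2>2k_p$.

### A. Coordinates and Tuning

Write $N=N(\theta)=(\cos\theta,\sin\theta)$ and $T=T(\theta)=JN(\theta)$. Along a trajectory, $\theta$ is lifted continuously to $\mathbb R$. Let $p(\theta)=\max_{b\in B}b\cdot N(\theta)$ be the support function of $B$, so that $p+p''>0$. Then

$$q=(p+\rho)N+p'T,\qquad v=\dot\rho N+wT,$$

where $w=v\cdot T$. With $\kappa=1/(p+p''+\rho)$, the closed loop becomes $\dot\theta=\kappa w$ and

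$$\ddot\rho=\max\{-k_p(p+\rho)-k_d\dot\rho+\kappa w^2,\ \beta\},\tag{3}$$

$$\dot w=\max\{-k_pp'-k_dw,\ \hat d\}-\kappa w\dot\rho,\qquad \hat d=\frac{d}{2\rho}.\tag{4}$$

The set $\{p<0\}$ is an open arc, on which $p''>0$. Also $\min p=-\rho(0)<-\rho_0$. Hence there are angles $\theta_0<\theta_1<\theta_2<\theta_0+2\pi$ such that

$$\begin{gathered}p(\theta_1)=p(\theta_2)=-\rho_0,\qquad p>-\rho_0\ \text{on }(\theta_1,\theta_2),\\ p'>0\ \text{on }(\theta_0,\theta_1],\qquad p'<0\ \text{on }[\theta_2,\theta_0+2\pi).\end{gathered}\tag{5}$$

The arc $(\theta_1,\theta_2)$ is the part of $\{h=0\}$ hidden from the goal. We make no assumption on the critical points of $p$ in this arc. Each of them gives a spurious equilibrium of the filter without circulation.

Fix $s_0>0$. For $D>0$ and $0<\delta<\min(1,h(0))$, define

$$d(h,s)=\delta^3\big(1-e^{h/\delta-1}\big)-D\big(1-e^{-s^2/s_0^2}\big).\tag{6}$$

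This is the exponential family of [4] with $(d_1,\dots,d_5)=(\delta^3,1/\delta,\delta,D,s_0)$. It is regular with $h_e=\delta$, and it has three elementary properties on $\{h\ge0\}$:

- **(T1)** $d\le\delta^2(\delta-h)$.
- **(T2)** $d\ge\frac12\delta^2(\delta-h)-Ds^2/s_0^2$ if $h\le\delta$.
- **(T3)** Given $\eta,\Lambda>0$, if $D$ is large and $\delta$ is small, then $\hat d\le-\Lambda$ whenever $h\ge\eta$ or $s\ge\eta$.

The equilibrium $x_e$ has coordinates $\rho_e=(\rho_0^2+\delta)^{1/2}$ and $\theta_e\in(\theta_0,\theta_1)$, where $p(\theta_e)=-\rho_e$. Thus $\theta_e\to\theta_1$ as $\delta\to0$.

In this section, $c$ and $C$ do not depend on $D$, $\delta$, or the trajectory.

**Lemma 3.** *There is a compact set $\mathcal K\subset\mathcal C$, independent of $D$ and $\delta$, with the following property. For all large $D$ and small $\delta$, the set $\mathcal K$ is forward invariant and every solution enters it.*

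*Proof.* See Appendix A. ∎

On $\mathcal K$, the quantities $\kappa$, $1/\kappa$, $|u_n|$, and $|\dot w|$ are at most $C$. The next lemma controls the radial motion by the tangential speed. Define

$$\bar\rho(\theta)=\max\{\rho_0,-p(\theta)\},\qquad S=|\dot\rho|+|\rho-\bar\rho(\theta)|.$$

**Lemma 4.** *Every solution in $\mathcal K$ satisfies, for $t\ge t_0$,*

$$S(t)\le Ce^{-c(t-t_0)}+C\int_{t_0}^te^{-c(t-\tau)}|w(\tau)|\,d\tau.\tag{7}$$

*In particular, $\int_I|\dot\rho|\le C+C\int_I|w|$ on every time interval $I$. If $\theta$ converges as $t\to\infty$ or as $t\to-\infty$, the corresponding limit set consists of equilibria.*

*Proof.* See Appendix B. ∎

Since $p'(\theta_2)<0$, we can fix $\eta>0$ with $\eta<\min(\rho_0,\lambda_1\rho_0)$ so small that

$$\cos(\theta-\theta_2)\ge\frac{\rho_0-\eta}{(\rho_0^2+\eta)^{1/2}},\quad |w|<\eta\quad\Longrightarrow\quad -k_pp'(\theta)-k_dw\ge c .\tag{8}$$

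By (T3), for large $D$ and small $\delta$ we have on $\mathcal K$

$$\nu>0\quad\Longrightarrow\quad h<\eta\ \text{ and }\ |v|<\eta.\tag{9}$$

From now on, $D$ and $\delta$ are chosen in this range and solutions lie in $\mathcal K$.

### B. Irreversible Crossings

A nominal controller that does not oscillate prevents certain lines from being crossed back. We first use this to exclude orbits that wind around the obstacle.

**Lemma 5.** *For small $\delta$, the angle $\theta(t)$ is bounded as $t\to\infty$.*

*Proof.* Let $\xi=q\cdot N(\theta_2)$. Since $q-\rho N\in B$ and $p(\theta_2)=-\rho_0$,

$$\rho\cos(\theta-\theta_2)\ge\xi+\rho_0 .$$

Suppose $\xi\ge-\eta$. Then $\cos(\theta-\theta_2)>0$. Moreover $\nu=0$. Otherwise (9) and (8) would give $T\cdot u_n\ge c>\delta^3\ge\hat d$, contrary to (2). Hence $\mathcal L\xi=\mu\cos(\theta-\theta_2)\ge0$ whenever $\xi\ge-\eta$.

If $\theta$ is unbounded, it equals $\theta_2+\pi$ modulo $2\pi$ at some time, and there $\xi<0$. Later it equals $\theta_2$ modulo $2\pi$, and there $\xi=\rho-\rho_0\ge0$. At the first zero of $\xi$ between these times, $\dot\xi\ge0$. By Lemma 1(a), $\xi\ge0$ from then on. So $\cos(\theta-\theta_2)$ stays positive, a contradiction. ∎

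Let $\theta_-=\liminf_{t\to\infty}\theta(t)$ and $\theta_+=\limsup_{t\to\infty}\theta(t)$. The next lemma confines persistent oscillations to arcs on which circulation opposes the attraction of the goal.

**Lemma 6.** *We have $p'>0$ on $(\theta_-,\theta_+)$.*

*Proof.* Suppose $Z=\{\vartheta\in(\theta_-,\theta_+):p'(\vartheta)\le0\}$ is nonempty. If $Z$ has a point greater than $\theta_+-\pi$, call it $\vartheta$. Otherwise let $\vartheta=\max Z$, in which case $p'(\vartheta)=0$ and $p'(\vartheta+\pi)\ge0$. Define

$$\xi=q\cdot T(\vartheta)-p'(\vartheta)=\rho\sin(\theta-\vartheta)+\int_\vartheta^\theta(p+p'')(\tau)\cos(\tau-\vartheta)\,d\tau$$

and $\zeta=\dot\xi+\lambda_1\xi$. When $\theta=\vartheta+\pi$, we have $\xi=-p'(\vartheta+\pi)-p'(\vartheta)$. For either choice of $\vartheta$, it follows that at all late times

$$\xi>0\quad\Longrightarrow\quad\theta\ne\vartheta+\pi.\tag{10}$$

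Furthermore,

$$\mathcal L\xi=\mu\sin(\theta-\vartheta)+\nu\cos(\theta-\vartheta)-k_pp'(\vartheta).\tag{11}$$

Choose a late interval $[t_0,t_1]$ with $\theta=\vartheta$ at its ends and $\theta>\vartheta$ inside. Let $t'$ be the last time in $[t_0,t_1)$ at which $\theta\in\{\vartheta,\vartheta+\pi/2\}$. On $(t',t_1)$ we have $0<\theta-\vartheta<\pi/2$, so $\xi>0$ and $\mathcal L\xi\ge0$. Since $\xi(t_1)=0$, Lemma 1(a) forces $\zeta(t')<0$. But $\zeta(t_0)=w(t_0)\ge0$. Hence $t'>t_0$, $\theta(t')=\vartheta+\pi/2$, and $\xi(t')\ge\rho_0$.

Let $t''$ be the last zero of $\zeta$ in $[t_0,t')$. On $[t'',t']$, the function $e^{\lambda_1t}\xi$ is nonincreasing, so $\xi\ge\rho_0$. This has two consequences on $[t'',t']$. First, $\theta\in[\vartheta,\vartheta+\pi)$ by (10). Second, $|v|\ge-\dot\xi\ge\lambda_1\rho_0>\eta$, so $\nu=0$ by (9). Now (11) gives $\mathcal L\xi\ge0$ on $[t'',t']$, and Lemma 1(a) gives $\zeta(t')\ge0$. This is a contradiction. ∎

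### C. The Convergence Theorem

**Theorem 2.** *Let Assumption 1 hold, let $B$ be any obstacle with $h(0)>0$, and let $s_0>0$. There is $D_0$ such that, for each $D\ge D_0$ and all sufficiently small $\delta>0$, the tuning (6) has the following property. Every solution starting in $\mathcal C$ stays in $\mathcal C$ and converges either to the goal or to $x_e$. The initial states that do not converge to the goal form a set of Lebesgue measure zero.*

To exclude the remaining oscillations, we examine the point of the limit set where $\theta$ is largest. The robot must turn back there. We show that it is so slow and so close to the obstacle that the circulation inequality forbids turning back.

*Proof.* By Theorem 1, it suffices to consider a solution that does not converge to the goal and prove that it converges to $x_e$. Its $\omega$-limit set $\Omega\subset\mathcal K$ is compact and invariant. It does not contain the goal, which is asymptotically stable. If $\theta_-=\theta_+$, then $\Omega=\{x_e\}$ by Lemma 4.

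Suppose instead that $\theta_-<\theta_+$. By Lemma 6 and (5), after a shift by a multiple of $2\pi$,

$$\theta_0\le\theta_-<\theta_+<\theta_2 .$$

Thus $\theta$ is a continuous function on $\Omega$ with range $[\theta_-,\theta_+]$, and $p'\ge0$ on $\Omega$. All trajectories below lie in $\Omega$ and are defined on $\mathbb R$.

*Step 1: forward speed.* Let $\bar d=\max_\Omega d_+$. By (4),

$$\dot w\le d_++k_d(-w)_++C|\dot\rho||w|.\tag{12}$$

A *climb* is a maximal open time interval on which $w>0$. If a climb begins at a finite time, then $w=0$ and $d\ge0$ there. Indeed, if $d<0$ there, (12) and Grönwall's inequality would keep $w$ from becoming positive. If a climb begins at $-\infty$, then $\theta$ converges as $t\to-\infty$, and the state tends to $x_e$ by Lemma 4. In both cases $w\to0$ at the left end.

Let $\Delta\le2\pi$ be the supremum of the increase of $\theta$ over all climbs, with $\Delta=0$ if there are none. On a climb, $\int w\le C\Delta$, so $\int|\dot\rho|\le C$ by Lemma 4. Multiplying (12) by $w$ and applying Grönwall's inequality to $w^2$, we obtain

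$$w\le\bar w:=C\sqrt{\bar d\,\Delta}\qquad\text{on }\Omega.\tag{13}$$

*Step 2: the turning point.* Choose $x_+\in\Omega$ with $\theta=\theta_+$, and consider the trajectory through $x_+$ at time $0$. Maximality gives $w(0)=0$ and $\dot w(0)\le0$. By (4),

$$d\le0\quad\text{at }x_+.\tag{14}$$

Maximality also gives $\int_{-t}^0\kappa w\ge0$ for all $t\ge0$. Since $|w|=2w_+-w$, this and (7) imply

$$\int_{-t}^0|w|\le C\bar wt,\qquad S(x_+)\le C\bar w.\tag{15}$$

*Step 3: clearance.* Let $\xi=\rho+p(\theta_+)$. By (3),

$$\mathcal L\xi\ge k_p\big(p(\theta_+)-p(\theta)\big)\ge0.\tag{16}$$

Lemma 1(b) then gives

$$\rho\ge-p(\theta_+)\qquad\text{on }\Omega.\tag{17}$$

Let $m=\theta_+-\theta_e$. We derive a contradiction in each of three ranges of $m$. The threshold $m_0\in(0,1)$ will be chosen depending on $D$ but not on $\delta$.

*Case 1: $m\le0$.* By (17), $\rho\ge\rho_e$ on $\Omega$. Thus $\bar d=0$ by (T1), and $w\le0$ by (13). On each trajectory in $\Omega$, the angle is then monotone. By Lemma 4, the trajectory tends to $x_e$ in both time directions. Hence $\theta\equiv\theta_e$ on $\Omega$, contrary to $\theta_-<\theta_+$.

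*Case 2: $0<m\le m_0$.* Put $m'=\min(m,\delta)$. We have $p'\ge c$ on a fixed neighborhood of $\theta_1$. So, for small $m_0$ and $\delta$,

$$c(\theta_+-\theta)\le p(\theta_+)-p(\theta)\le C(\theta_+-\theta),\qquad\theta\in[\theta_0,\theta_+],\tag{18}$$

with constants independent of $m_0$. By (17), (18), and $h\ge0$, we have $\delta-h\le Cm'$ on $\Omega$. Then (T1) gives

$$\bar d\le C\delta^2m'.\tag{19}$$

We claim that $\Delta\le Cm$. This bound is clear for a climb that begins at $-\infty$, since it starts from $\theta_e$. Consider a climb that begins at a finite time, which we take to be $0$. There $d\ge0$, so $\rho\le\rho_e$ and $\xi(0)\le Cm$. By Lemma 1(b), (16), and (18),

$$Cm\ge\xi(0)\ge c\int_1^2\big(\theta_+-\theta(-t)\big)\,dt .$$

Hence $\theta(-t)\ge\theta_+-Cm$ for some $t\in[1,2]$. By (12), $\dot w\le\bar d+C|w|$. Integrating backward from $w(0)=0$ gives $w\ge-C\bar d$ on $[-2,0]$. Therefore

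$$\theta(0)\ge\theta(-t)-C\bar d\ge\theta_+-Cm,$$

which proves the claim.

Combining the claim with (13), (15), and (19), we get

$$S(x_+)\le C\delta\sqrt{mm'}\le C\sqrt\delta\,m'.$$

On the other hand, (18) and $\rho_e-\rho_0\ge c\delta$ give $\bar\rho(\theta_+)\le\rho_e-cm'$. For small $\delta$, it follows that at $x_+$

$$\delta-h\ge cm',\qquad |v|^2=\dot\rho^2\le C\delta^2mm'.$$

By (T2),

$$d\ge\delta^2m'\big(c-CDm/s_0^2\big)\quad\text{at }x_+ .$$

Fix $m_0$ so small that the last factor is positive for $m\le m_0$. This contradicts (14).

*Case 3: $m>m_0$.* For small $\delta$, we have $\theta_+\ge\theta_1+m_0/2$. Since $p'(\theta_+)\ge0>p'(\theta_2)$, the angle $\theta_+$ is also bounded away from $\theta_2$. Thus $p(\theta_+)+\rho_0\ge c_0$ for some $c_0>0$ that depends on $m_0$ but not on $\delta$ or the trajectory.

By (T1) and (13), $\bar w\le C\delta^{3/2}$. On the trajectory through $x_+$, (15) gives

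$$\int_{-2/\delta}^0|w|\le C\sqrt\delta .$$

Use this together with $|\dot w|\le C$ and (7). On $[-1/\delta,0]$, the quantities $\theta-\theta_+$, $w$, $\dot\rho$, and $\rho-\rho_0$ then tend to zero uniformly as $\delta\to0$.

On this interval, the first entry of the maximum in (3) is at most $-k_pc_0+o(1)$, while $\beta=o(1)$. So the first constraint of (1) holds with equality throughout $[-1/\delta,0]$. Solving this linear equation gives $h+|\dot h|\le Ce^{-c/\delta}$ at $x_+$. Since $|v|=|\dot\rho|$ at $x_+$, (T2) gives $d>0$ there for small $\delta$. This contradicts (14). ∎

## VII. Convex Traps in Higher Dimensions

In the plane, the circulation direction spans the tangent space of the obstacle. For $n\ge3$, the distance to the goal can have a circle of local minima on a convex boundary. We show that such a circle can absorb the circulation indefinitely. In this section, $k_p,k_d,\gamma_1,\gamma_2$ are arbitrary positive numbers.

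**Definition 2 (Admissible tuning).** Let $n\ge3$ and $M\ge1$. A pair $(\Phi,d)$ as in Section IV is *$M$-admissible* if

$$\|\Phi\|\le M,\qquad\max_{i,i'<n}|\Phi_{ii'}|\ge1/M,\tag{20}$$

and, for all $h\ge0$,

$$d(h,s)\le M\ \ \text{for } s\ge0,\qquad d(h,s)\le-1/M\ \ \text{for } s\ge M.\tag{21}$$

A skew-symmetric matrix whose leading $(n-1)\times(n-1)$ block vanishes has rank at most two. Hence one value of $M$ covers any compact set of skew-symmetric matrices of rank at least four. Examples are all orthogonal skew-symmetric matrices for even $n\ge4$, and the matrix used for seven joints in [4]. Any single nonzero $\Phi$ satisfies (20) for some $M$ after a permutation of coordinates.

Condition (21) says that the demand is bounded and is relaxed at high speed. It holds, for some $M$, for every linear tuning of [4] and every exponential tuning with $d_4>d_1$. For large $D$, the planar tunings (6) satisfy it with $M=1$.

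### A. Construction of the Obstacle

Number the $\binom{n-1}{2}$ coordinate planes orthogonal to $e_n$ as $\mathcal P_1,\mathcal P_2,\dots$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal P_j^\perp$. For large $R$, put

$$\ell=\sqrt R,\qquad Y_j(b)=\Pi_jb-5j\ell e_n .$$

The sets $\{|Y_j|\le2\ell\}$ are disjoint, because their ranges of $b_n$ are disjoint.

Fix a smooth function $\chi$ on $\mathbb R^n$ with $\chi(y)=|y|^2/2$ for $|y|\le1$ and $\chi(y)=0$ for $|y|\ge2$. Fix $\varepsilon>0$, independent of $R$, such that

$$\varepsilon\sup\|\nabla^2\chi\|\le\tfrac12,\qquad k:=\varepsilon k_p\le k_d^2/4 .$$

Define $B=\{F\le0\}$, where

$$F(b)=\tfrac12|b|^2-\tfrac12R^2-\varepsilon\ell^2\sum_j\chi\big(Y_j(b)/\ell\big)+\Psi(b_n).\tag{22}$$

Here $\Psi\ge0$ is smooth and convex, vanishes on $[3\ell,\infty)$, and is large enough that $F>0$ when $b_n\le2\ell$.

We have $\nabla^2F\succeq I/2$, and $F(5j\ell e_n)<0$ for large $R$. So $B$ is an obstacle, and $1+F$ is a strongly convex scaling function for it in the sense of [4]. Also $\rho(0)\ge2\ell>\rho_0$. Geometrically, $B$ is a dome above the goal, with one shallow circular valley of the distance to the goal for each plane $\mathcal P_j$.

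### B. The Trapping Theorem

**Theorem 3.** *Let $n\ge3$ and $M\ge1$, and fix $\rho_0$ and the gains. For sufficiently large $R$, the obstacle (22) has the following property. For every $M$-admissible pair $(\Phi,d)$, there is a nonempty open subset of $\mathcal C$, independent of $d$, such that every solution starting in it:*

1. *exists and is bounded for all $t\ge0$, with (1) feasible along it;*
2. *satisfies $|q(t)|\ge\sqrt R$ for all $t\ge0$, and $h(q(t))\to0$;*
3. *has a velocity that does not tend to zero.*

*Proof.* Choose $\mathcal P_j=\operatorname{span}(e_i,e_{i'})$ with $|\Phi_{ii'}|\ge1/M$. Write $\Pi=\Pi_j$ and $Y=Y_j(q)$. Take the initial states with

$$0<h<1,\qquad\dot h+\gamma_1h>0,\qquad|Y|+|v|<1/R .$$

This open set is nonempty, because the affine plane $\{Y=0\}$ meets $B$.

Let $A>2$, and consider the maximal time interval from $0$ on which

$$h+|Y|+|v|\le A.\tag{23}$$

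Below, $O_A(1)$ denotes a quantity bounded independently of $R$, and $o(1)$ denotes a quantity that tends to zero as $R\to\infty$ with $A$ fixed. Both are uniform in time, in the initial state, and in $(\Phi,d)$. The constants $c,C$ have the same uniformity and are independent of both $A$ and $R$. We will improve the right side of (23) to $C$.

*Step 1: geometry.* The closest point $b=q-\rho N\in\partial B$ satisfies $Y_j(b)=O_A(1)$. So, for large $R$,

$$\nabla F(b)=b-\varepsilon Y_j(b),\qquad|\nabla F(b)|=R+O_A(1),\qquad|\Pi\nabla F(b)|\le C\ell .$$

Since $N=\nabla F(b)/|\nabla F(b)|$, we get $\Pi N=o(1)$ and $Y_j(b)=Y+o(1)$. Hence

$$q=\big(|\nabla F(b)|+\rho\big)N+\varepsilon Y+o(1).\tag{24}$$

The principal curvatures at $b$ are at most $2/|\nabla F(b)|$, so $H=o(1)$.

The component of $\Phi N$ in $\mathcal P_j$ has norm $|\Phi_{ii'}|+o(1)\ge1/(2M)$. Thus (2) is well defined, $\dot T=o(1)$, and

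$$|\Pi T|^2\le\sigma:=1-\frac1{4M^4}<1.\tag{25}$$

*Step 2: normal motion.* By (24), $N\cdot u_n=-k_pR+O_A(1)$, whereas $\beta=O_A(1)$. Hence $\mu>0$ and

$$\ddot h+(\gamma_1+\gamma_2)\dot h+\gamma_1\gamma_2h=0.\tag{26}$$

It follows that $h,|\dot\rho|,|\beta|\le C$. By (21), we then have $\hat d\le C$ always, and $\hat d\le-c$ when $|v|\ge M$.

Put $w=T\cdot v$ and $y=T\cdot Y$. Substituting (24) into (2) gives

$$\dot v=-k_dv-kY+\tilde\mu N+\nu T+o(1),\qquad\nu=\big(\hat d+k_dw+ky+o(1)\big)_+,\tag{27}$$

where $\tilde\mu=\mu-k_p(|\nabla F(b)|+\rho)$. In particular, $\nu=O_A(1)$. We have $N\cdot\dot v=\beta+o(1)$ and $N\cdot Y=o(1)$, so the $N$-component of (27) gives $|\tilde\mu|\le C$.

*Step 3: transverse motion.* Applying $\Pi$ to (27) yields

$$\ddot Y+k_d\dot Y+kY=\nu\,\Pi T+o(1).\tag{28}$$

With $y_1=T\cdot\dot Y$, it follows that

$$\dot y=y_1+o(1),\qquad\dot y_1=-k_dy_1-ky+|\Pi T|^2\nu+o(1).$$

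This linear system is exponentially stable, and its initial state is $o(1)$. Since $k_d^2\ge4k$, its impulse response is nonnegative with integral $1/k$, as in Lemma 1(b). Let $\bar\nu<\infty$ be the supremum of $\nu$ on the interval. From $\nu\ge0$ and (25),

$$-o(1)\le ky\le\sigma\bar\nu+o(1).\tag{29}$$

*Step 4: closing the estimate.* We have

$$\dot w=\max\{-k_dw-ky,\ \hat d\}+o(1).$$

By the lower bound in (29), this is negative whenever $w\ge M$. So $w\le M$ throughout. Now (27) and the upper bound in (29) give

$$\bar\nu\le C+\sigma\bar\nu,\qquad\text{so}\qquad\bar\nu\le C.$$

Then (28) gives $|Y|\le C$, and (27) gives $|v|\le C$. We conclude that $h+|Y|+|v|\le C$.

Choose $A$ larger than this constant, and then $R$ large. Equality in (23) is never reached, so (23) holds for all $t\ge0$. This proves the first assertion. The second follows from $q_n\ge5\ell-A\ge\ell$ and (26).

For the third, suppose $v\to0$. Since $h\to0$ and $d(0,0)>0$, the quantity $\hat d$ is eventually bounded below by a positive constant. So is $\dot w\ge\hat d+v\cdot\dot T$, which contradicts $w\to0$. ∎

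**Remark 2.** For odd $n$, [4] suggests adding a virtual input and using a nonsingular skew-symmetric matrix of size $n+1$. Give the virtual input nominal value zero, and let $\Phi$ be the leading $n\times n$ block. The physical control is then (2) with $\nu$ multiplied by a factor in $(0,1]$. Steps 1–4 use only $\nu\ge0$ and upper bounds on $\nu$ and $\dot w$. If $(\Phi,d)$ is $M$-admissible, the first two assertions of Theorem 3 therefore hold for this variant too.

## VIII. Discussion and Conclusion

For a ball robot with a PD nominal controller and one convex obstacle, the effectiveness of circulation depends on the dimension. Fix gains as in Assumption 1 and a bound $M\ge1$. In the plane, every obstacle admits a tuning satisfying (21) under which almost every safe trajectory converges to the goal. In each higher dimension, some obstacle defeats all $M$-admissible tunings. For even $n\ge4$, nonsingular $\Phi$, and regular $d$, this failure occurs although the goal is the only stable equilibrium.

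These results have limits. Theorem 2 is qualitative, and its weak tuning may move the robot slowly. It does not cover underdamped gains, the linear tunings of [4], rotating bodies, several obstacles, or input bounds. In Theorem 3 the obstacle depends on $M$, so we do not exclude that a stronger tuning succeeds on a given obstacle. Circulation directions that are not of the form $\Phi\nabla h$ with constant $\Phi$ are also outside its scope. For $n\ge3$, such directions are the natural candidates for a convergence guarantee with bounded demand.

## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Automatic Control*, vol. 62, no. 8, pp. 3861–3876, 2017.

[2] W. Xiao and C. Belta, "High-order control barrier functions," *IEEE Trans. Automatic Control*, vol. 67, no. 7, pp. 3655–3662, 2022.

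[3] M. F. Reis, A. P. Aguiar, and P. Tabuada, "Control barrier function-based quadratic programs introduce undesirable asymptotically stable equilibria," *IEEE Control Systems Letters*, vol. 5, no. 2, pp. 731–736, 2021.

[4] S. Wei, R. Khorrambakht, P. Krishnamurthy, V. M. Gonçalves, and F. Khorrami, "Collision avoidance for convex primitives via differentiable optimization based high-order control barrier functions," arXiv:2410.19159.

[5] P. Mestres, Y. Chen, E. Dall'Anese, and J. Cortés, "Control barrier function-based safety filters: Characterization of undesired equilibria, unbounded trajectories, and limit cycles," arXiv:2501.09289.

[6] V. M. Gonçalves, P. Krishnamurthy, A. Tzes, and F. Khorrami, "Control barrier functions with circulation inequalities," *IEEE Trans. Control Systems Technology*, 2024. See also arXiv:2307.09901.

[7] D. E. Chang and J. E. Marsden, "Gyroscopic forces and collision avoidance with convex obstacles," in *New Trends in Nonlinear Dynamics and Control and Their Applications*, Springer, 2004, pp. 145–159.

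[8] T. Han, G. Wang, and B. Wang, "Finite boundary-layer residence certificates for non-strict control barrier functions," arXiv:2603.16074.

[9] Y. Xue and N. Figueroa, "No undesirable equilibria, no collisions: Combining modulation and control barrier functions for liveness and safety in dynamic collision avoidance," arXiv:2502.14238.

[10] E. Rimon and D. E. Koditschek, "Exact robot navigation using artificial potential functions," *IEEE Trans. Robotics and Automation*, vol. 8, no. 5, pp. 501–518, 1992.

[11] S. Tabachnikov, "On the dual billiard problem," *Advances in Mathematics*, vol. 115, pp. 221–249, 1995.

[12] P. Albers, A. Chavez Caliz, and S. Tabachnikov, "Outer symplectic billiards," arXiv:2409.07990.

[13] A. Kelley, "The stable, center-stable, center, center-unstable, unstable manifolds," *J. Differential Equations*, vol. 3, pp. 546–570, 1967.
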